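# Jackknife Bias Correction and the Arithmetic of the Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binomial model, the delete-one jackknife of order $r$ needs $2(r-1)$ derivatives of the target function before its worst-case bias matches that of a jackknife deleting a constant fraction of the data. We ask for which sampling distributions this loss occurs. For every distribution with an exponential moment and every Hölder exponent $s<2r$ other than $r-1$, we give a necessary and sufficient condition, with no logarithmic gap. At $s=r-1$ the condition is sufficient up to a factor $n^{o(1)}$, and an example shows that some such factor is needed. The critical smoothness turns out to be arithmetic. It is $0$ under Cramér's condition and $2(r-1)/(N-1)$ for almost every distribution with $N$ atoms. For a lattice distribution it is $r-1$ if the mean lies on the lattice and $2(r-1)$ otherwise. We also find how many observations must be deleted to avoid the loss, for every distribution when $s<r-1$ and for all $s$ in the binomial model.

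## I. Introduction

The jackknife reduces bias by extrapolating in the sample size [1], [2]. Let $\bar X_n$ be the mean of $n$ independent observations with expectation $\theta$. The ordinary jackknife estimator of $f(\theta)$ has expectation
$$n\,\mathbb E f(\bar X_n)-(n-1)\,\mathbb E f(\bar X_{n-1}).$$
The large coefficients are harmless when $\mathbb Ef(\bar X_n)$ varies smoothly with $n$.

It need not do so. Take a fair coin and $f(x)=n^{-s}\cos(2\pi nx)$, which has bounded Hölder norm of order $s$. Then $f(\bar X_n)=n^{-s}$, while $f(\bar X_{n-1})=n^{-s}\cos(2\pi \bar X_{n-1})$ is close to $-n^{-s}$. The bias has order $n^{1-s}$.

Jiao and Han [3] analyzed this effect in the binomial model. For functions with $s<2r$ bounded derivatives, an $r$-jackknife with bounded coefficients has bias $O(n^{-s/2})$. The delete-one $r$-jackknife has worst-case bias of order $n^{-s/2}+n^{r-1-s}$ [3, Theorems 1 and 3–5].

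The example uses two facts about the coin: its values lie on a lattice, and its mean does not. This suggests the question studied here. *For which distributions is it enough to delete one observation, and how many must be deleted otherwise?*

Smoothness and deletion size have long been studied for jackknife variance estimation [4], [5]. Recent work on debiasing treats smooth functionals in high dimension [6], [7]. We know of no earlier result on how the distribution governs jackknife bias for rough functions.

The closest results concern the central limit theorem. Angst and Poly [8] obtained Edgeworth expansions under a weak Cramér condition. Bobkov [9] showed that such a condition is equivalent, up to logarithms, to a polynomial rate of Edgeworth approximation, and connected it with Diophantine approximation. Dolgopyat and Fernando [10] treated typical distributions with finitely many atoms. We take from these papers the idea of examining the frequencies where the characteristic function is nearly of modulus one. The new difficulty is that the jackknife is a signed combination of several sample sizes, so we must decide when their errors cancel.

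Let $X,X_1,X_2,\dots$ be i.i.d. with law $\mu$, mean $\theta$ and variance $\sigma^2>0$. Assume $\mathbb Ee^{a|X|}<\infty$ for some $a>0$. Fix an integer $r\ge2$ and a real $0<s<2r$, and put
$$k=r-1,\qquad \beta=s/k .$$

**Definition 1 (Delete-$d$ $r$-jackknife [2], [3]).** For an integer $1\le d\le n/(2k)$ and $0\le j\le k$, let $n_j=n-jd$. Let $U_m$ be the average of $f$ over the means of all subsamples of size $m$. Then
$$\hat f_r=\sum_{j=0}^k C_jU_{n_j},\qquad C_j=\prod_{i\ne j}\frac{n_j}{n_j-n_i}=\frac{(-1)^j}{k!}\binom kj\Big(\frac{n_j}{d}\Big)^k. \tag{1}$$

Let $l=\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the functions $f:\mathbb R\to\mathbb R$ with $\|f^{(i)}\|_\infty\le1$ for $i\le l$ and $|f^{(l)}(x)-f^{(l)}(y)|\le|x-y|^{s-l}$. For integer $s$, its restrictions to $[0,1]$ form the class $D_s$ of [3], up to constants. The worst-case bias is
$$\mathsf B_{n,d}=\mathsf B_{n,d}(\mu)=\sup_{f\in\mathcal H^s}\big|\mathbb E\hat f_r-f(\theta)\big| .$$

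**Definition 2 (Safety).** A sequence of deletion sizes $d_n$ is *safe* if $\mathsf B_{n,d_n}=O(n^{-s/2})$.

By Lemma 1 below, no deletion size gives a smaller order, and $d_n\asymp n$ is always safe. When $\beta\ge2$, every sequence is safe.

*Notation:* We write
$$\phi(\xi)=\mathbb Ee^{i\xi(X-\theta)},\qquad q(\xi)=\sqrt{2(1-|\phi(\xi)|)},\qquad D(\xi)=|1-\phi(\xi)^d|,$$
$$\tau(\epsilon)=\inf\{\xi\ge1: q(\xi)\le\epsilon\}\in[1,\infty].$$
We call $\xi\ge1$ a *resonance* when $q(\xi)$ is small, so $\tau(\epsilon)$ is the first resonance at level $\epsilon$. The distance from $x$ to $\mathbb Z$ is $\langle x\rangle$. Estimates are for large $n$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$, and the small constants $c>0$, may depend on $r,s,\mu$. They depend on $d$ only where $d$ is declared fixed.

### A. Fixed deletion size

**Condition 1.** $\ \inf_{\xi\ge1}\xi^\beta q(\xi)^{2-\beta}>0$.

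**Condition 2.** There is a constant $C$ such that $|1-\phi(\xi)^d|\le C\xi^\beta q(\xi)^{2-\beta}$ for all $\xi>0$.

Condition 1 is a weak Cramér condition. Condition 2 allows arbitrarily strong resonances, provided that the phase of $\phi^d$ is small there.

**Theorem 1.** Fix $d\ge1$.

1. If $0<s<r-1$, then $d$ is safe if and only if Condition 1 holds.
2. If $r-1<s<2(r-1)$, then $d$ is safe if and only if Condition 2 holds.
3. If $s=r-1$, then Condition 1 is sufficient and Condition 2 is necessary. Moreover, Condition 2 implies $\mathsf B_{n,d}\le n^{-s/2+o(1)}$.

Part 2 does not extend to $s=r-1$, even for the ordinary jackknife.

**Theorem 2.** Let $r=2$ and $s=d=1$. There is a law on $[0,1]$ that satisfies Condition 2 and has $\mathsf B_{n,1}\gtrsim\sqrt{(\ln n)/n}$ for infinitely many $n$.

Theorem 1 determines the critical smoothness of every law.

**Corollary 1.** For fixed $d$ there is $s^*\in[0,2(r-1)]$ such that $d$ is safe for $s>s^*$ and unsafe for $s<s^*$.

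1. If $\limsup_{\xi\to\infty}|\phi(\xi)|<1$, then $s^*=0$.
2. If $\mu$ is supported on $x_0+\gamma\mathbb Z$ with maximal span $\gamma$, then $s^*=r-1$ when $d(\theta-x_0)\in\gamma\mathbb Z$, and $s^*=2(r-1)$ otherwise.

For a fair coin and $r-1<s<2(r-1)$, deleting two observations is therefore safe, while deleting one or three is not.

### B. Growing deletion size

When $s<r-1$, the first resonance determines the smallest safe deletion size up to a constant.

**Theorem 3.** Let $d_n$ be nondecreasing. The condition
$$d_n\gtrsim n\,\big(\sqrt n\;\tau(n^{-1/2})\big)^{-s/(r-1)} \tag{2}$$
is sufficient for safety. If $s<r-1$, it is also necessary.

### C. Specific distributions

Suppose that $\mu$ has finite support. The differences of its atoms generate a free abelian group, with basis $\gamma_1,\dots,\gamma_\nu>0$. For $\nu\ge2$ put $v=(\gamma_2/\gamma_1,\dots,\gamma_\nu/\gamma_1)$ and consider the inequality
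$$\inf_{m\ge1}\ m^{1/(\nu-1)+\delta}\max_i\langle mv_i\rangle>0 .$$
The vector $v$ is *badly approximable* if this holds with $\delta=0$. We call it *extremal* if this holds for every $\delta>0$.

Almost every $v$ is extremal, by the Borel–Cantelli lemma. Schmidt's theorem [11] states that $v$ is extremal whenever its coordinates are algebraic and, together with $1$, linearly independent over $\mathbb Q$. This covers all algebraic atoms with $\nu\ge2$.

**Theorem 4.** If $\nu\ge2$ and $v$ is badly approximable, then, uniformly in $d$,
$$\mathsf B_{n,d}\asymp n^{-s/2}+(n/d)^{r-1}\,n^{-(\nu+1)s/2}.$$
If $v$ is extremal, the same holds with a factor $n^{o(1)}$ in the second term, so $s^*=2(r-1)/\nu$. For $\nu\ge3$, a fixed $d$ is safe at $s=2(r-1)/\nu$ if and only if $v$ is badly approximable.

For the delete-one jackknife we obtain the following values.

| Distribution | Critical smoothness $s^*$ |
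|---|---|
| Bernoulli, or Poisson with noninteger mean | $2(r-1)$ |
| Poisson with integer mean | $r-1$ |
| Atoms $0,1,\sqrt2$ | $r-1$ |
| Atoms $0,1,\sqrt2,\sqrt3$ | $2(r-1)/3$ |
| Almost every set of $N$ atoms | $2(r-1)/(N-1)$ |
| Gaussian or gamma | $0$ |

Jiao and Han ask how large $d$ must be in the binomial model [3, Remark 3]. They pose this for an individual function. The next theorem answers it for Hölder classes.

**Theorem 5.** Uniformly in $d$,
$$\sup_{0<p<1}\mathsf B_{n,d}(\mathsf{Bern}(p))\asymp n^{-s/2}+(n/d)^{r-1}n^{-s}.$$
Hence the order $n^{-s/2}$ is attained uniformly in $p$ if and only if $d\gtrsim n^{1-s/(2r-2)}$.

**Remark 1.** All results concern bias. We make no claim about the variance of a safe jackknife, and we do not have an exact criterion at the single value $s=r-1$.

Section II states three key lemmas and deduces Theorems 3–5. Section III treats fixed $d$. Appendix A sets up the Fourier method, Appendix B lists auxiliary lemmas, and Appendices C and D contain the remaining proofs.

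## II. Growing deletion size

Replacing $X$ by $\kappa(X-\theta)$ changes $\mathsf B_{n,d}$ by a bounded factor. It also preserves Conditions 1 and 2 and the order of $\tau(\epsilon)$ as $\epsilon\to0$. Indeed, for a lattice law $\tau$ is bounded and Condition 1 fails, while for other laws $q$ is bounded below on compact subsets of $(0,\infty)$.

Taking $\kappa\le1$ small, we assume in all proofs except that of Theorem 2 that $\ell=\ln\phi$ is analytic on the complex disc $|\zeta|\le64$ and
$$\theta=0,\qquad \mathbb Ee^{2|X|}\le2,\qquad \big|\ell(\zeta)+\tfrac12\sigma^2\zeta^2\big|\le\tfrac1{10}\sigma^2|\zeta|^2\quad(|\zeta|\le64). \tag{3}$$
In particular $\sigma\le1$. One $\kappa$ serves for all Bernoulli laws, because $\mathbb E|X-p|^j\le p(1-p)$ for $j\ge2$.

Since $q(\xi)=\min_a\|e^{i\xi X}-e^{ia}\|_{L^2}$, the function $q$ is even and subadditive. Also
$$|\phi|\le e^{-q^2/2},\qquad q(\xi)\le\sigma|\xi|,\qquad q(\xi)\ge\sigma|\xi|/2\ \text{ for }|\xi|\le1, \tag{4}$$
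where the last inequality follows from (3). In sums over $t$, the index runs through the powers of two in $[1,3\sqrt n]$, and we put $\tau_t=\tau(2t/\sqrt n)$.

### A. Theorem 3

The first lemma gives an upper bound that ignores cancellation at resonances.

**Lemma 1.** We have
$$n^{-s/2}\lesssim \mathsf B_{n,d}\lesssim n^{-s/2}+(n/d)^k\sum_te^{-ct^2}(n\tau_t)^{-s}.$$
Moreover, $\mathsf B_{n,d}\lesssim n^{-s/2}+(n/d)^kn^{-s}$, with a constant depending only on $r,s$.

The next two lemmas limit the cancellation. Lemma 2 applies when all $r$ sample sizes meet the same resonance. Lemma 3 also handles interference between different resonances.

**Lemma 2.** Fix $A\ge1$. If $\xi\ge1$, $\sqrt n\,q(\xi)\le A$ and $d\xi\le A\sqrt n$, then
$$\mathsf B_{n,d}\gtrsim(n\xi)^{-s}\Big(\frac nd\,D(\xi)+\xi\sqrt n\Big)^k.$$
The constant and the threshold for $n$ depend only on $r,s,A$ and a lower bound for $\sigma$.

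**Lemma 3.** For each $\delta>0$ there is $t^*\ge1$ with the following property. If $n/d\ge n^\delta$ and $\tau(n^{-1/2})\le n^{1/\delta}$, then for some $\xi\in[\tau(t^*n^{-1/2}),\tau(n^{-1/2})]$,
$$\mathsf B_{n,d}\gtrsim_\delta(n\xi)^{-s}\min\{n/d,\ \xi\sqrt n\}^k.$$

*Proof of Theorem 3.* Condition (2) says that $\tau(m^{-1/2})\gtrsim m^{-1/2}(m/d_m)^{1/\beta}$ for all $m\ge m_0$. Take $m=\lfloor n/(4t^2)\rfloor$. If $m\ge m_0$, the monotonicity of $\tau$ and $d_n$ gives
$$\tau_t\gtrsim n^{-1/2}\big(n/(t^2d_n)\big)^{1/\beta}.$$
If $m<m_0$, the right side is bounded, so the inequality still holds. Thus $(n/d_n)^k(n\tau_t)^{-s}\lesssim t^{2k}n^{-s/2}$, and Lemma 1 proves safety.

Now let $\beta<1$ and suppose that (2) fails. Along a subsequence,
$$R_n:=(n/d_n)\big(\sqrt n\,\tau(n^{-1/2})\big)^{-\beta}\to\infty .$$
Then $n/d_n\ge n^{\beta/2}$ and $\tau(n^{-1/2})\le n^{1/\beta}$, so Lemma 3 applies with $\delta=\beta/2$. It gives
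$$n^{s/2}\mathsf B_{n,d_n}\gtrsim\Big[(\xi\sqrt n)^{-\beta}\min\{n/d_n,\xi\sqrt n\}\Big]^k\ge\min\{R_n,n^{(1-\beta)/2}\}^k\to\infty.\qquad\blacksquare$$

### B. Theorem 4

Let the atoms be $x_i$, with masses $p_i$. From $1-|\phi(\xi)|^2=\sum_{i,j}p_ip_j(1-\cos\xi(x_i-x_j))$ we get
$$q(\xi)\asymp\max_i\langle\xi\gamma_i/2\pi\rangle .$$
Hence $q(2\pi m/\gamma_1)\asymp\max_i\langle mv_i\rangle$ for integers $m$. Conversely, if $\xi\ge1$ and $q(\xi)$ is small, the integer $m$ nearest to $\xi\gamma_1/2\pi$ satisfies $m\asymp\xi$ and $\max_i\langle mv_i\rangle\lesssim q(\xi)$.

Dirichlet's theorem now gives $\tau(\epsilon)\lesssim\epsilon^{-(\nu-1)}$ as $\epsilon\to0$. The reverse inequality holds if $v$ is badly approximable, and holds up to a factor $\epsilon^{o(1)}$ if $v$ is extremal. Lemma 1 then gives the upper bound and the lower bound $n^{-s/2}$.

If the second term in the theorem exceeds the first, then $n/d\ge n^\beta$ and Lemma 3 applies. Its frequency satisfies $\xi\asymp n^{(\nu-1)/2}$, so $\xi\sqrt n\gtrsim n/d$. In the extremal case both relations hold up to $n^{o(1)}$. This gives the remaining lower bound.

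Finally, for $\beta=2/\nu<1$, Condition 1 reads $q(\xi)\gtrsim\xi^{-1/(\nu-1)}$. By the comparison above, this is bad approximability, and the last assertion follows from part 1 of Theorem 1. $\blacksquare$

### C. Theorem 5

Lemma 1 gives the upper bound and the lower bound $n^{-s/2}$. For the other lower bound we may assume that the second term dominates, so that $n/d\ge n^{\beta/2}$. At $\xi=2\pi/\kappa$ we have $\phi(\xi)=e^{-2\pi ip}$ and $q(\xi)=0$.

If $d\le\sqrt n$, choose $p\in[1/4,3/4]$ with $dp\in\frac12+\mathbb Z$. Then $D(\xi)=2$, and Lemma 2 gives $\mathsf B_{n,d}\gtrsim(n/d)^kn^{-s}$.

If $d>\sqrt n$, take $p=1/2$. Lemma 3 gives the same bound, since its frequency lies in $[1,2\pi/\kappa]$ and $n/d<\sqrt n$. $\blacksquare$

## III. Fixed deletion size

### A. Theorem 1

Condition 2 allows $D$ to grow like $\xi^\beta$ along the resonances of a given level. The key observation is that it can in fact grow only linearly beyond the first of them. When $\beta>1$, this gain removes all logarithmic losses.

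**Lemma 4.** Fix $d$, let $1\le\beta<2$, and assume Condition 2. If $\xi\ge1$ and $q(\xi)\le\epsilon\le3$, then
$$D(\xi)\lesssim\xi\,\tau(2\epsilon)^{\beta-1}\epsilon^{2-\beta}.$$

*Proof.* We have $|\phi(a+b)-\phi(a)\phi(b)|\le\|e^{ibX}-\phi(b)\|_{L^2}\le q(b)$. Therefore
$$D(a+b)\le D(a)+D(b)+d\,q(b).$$
Put $\tau=\tau(2\epsilon)$ and write $\xi=m\tau+\xi'$ with an integer $m\ge1$ and $0\le\xi'<\tau$. Subadditivity gives $q(\xi')\le3m\epsilon$. Applying Condition 2 at $\xi'$ and at $\tau$,
$$D(\xi)\le D(\xi')+mD(\tau)+2dm\epsilon\lesssim\tau^\beta(m\epsilon)^{2-\beta}+m\tau^\beta\epsilon^{2-\beta}+m\epsilon\lesssim m\tau^\beta\epsilon^{2-\beta}.$$
Since $m\le\xi/\tau$, the lemma follows. $\blacksquare$

*Proof of Theorem 1.* **Condition 1.** For fixed $d$, (2) says that $\tau(\epsilon)^\beta\epsilon^{2-\beta}\gtrsim1$ as $\epsilon\to0$. This is equivalent to Condition 1. By Theorem 3, Condition 1 is sufficient for every $\beta<2$ and necessary for $\beta<1$.

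**Necessity of Condition 2 for $1\le\beta<2$.** The condition always holds on $(0,1]$, where $D(\xi)\lesssim\xi^2$ and $q(\xi)\asymp\xi$. If it fails on $[1,\infty)$, there is a sequence of pairs $(\xi,n)$ with
$$n\to\infty,\qquad \xi\ge1,\qquad q(\xi)\le n^{-1/2},\qquad D(\xi)\,\xi^{-\beta}n^{1-\beta/2}\to\infty .$$
Indeed, if $q(\xi)=0<D(\xi)$ for some $\xi$, keep that $\xi$ fixed. Otherwise take frequencies along which $D/(\xi^\beta q^{2-\beta})$ diverges, and put $n=\lfloor q(\xi)^{-2}\rfloor$.

Since $D\le2$ and $\beta\ge1$, we have $\xi=o(\sqrt n)$. Lemma 2 gives $n^{s/2}\mathsf B_{n,d}\gtrsim(D(\xi)\xi^{-\beta}n^{1-\beta/2})^k\to\infty$.

**Sufficiency of Condition 2.** We use the notation of Appendix A and the lemmas of Appendix B. By Lemma 5, it suffices to bound $\sum_{\Omega\ge4n}\Omega^{-s}\|J\|_\Omega$. Write $\Omega=nT$ and $T_*=n^{1/\beta-1/2}\le\sqrt n$. Since $\|J\|_\Omega\lesssim n^k$, the terms with $T>T_*$ contribute $O(n^{k-s}T_*^{-s})=O(n^{-s/2})$.

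Let $4\le T\le T_*$ and $\eta=T^\beta n^{\beta/2-1}$. By Lemma 4, the quantity $D_t$ of Lemma 7 satisfies
$$D_t+T/\sqrt n\lesssim t\,\eta\,(\tau_t/T)^{\beta-1}.$$
Fix an integer $K>k$. For $n/2\le m\le n$, Lemma 7 gives
$$\|\nabla^K\phi_m\|_\Omega^2\lesssim\eta^{2K}W_T,\qquad W_T=\sum_{t:\,\tau_t\le8T}e^{-ct^2}(\tau_t/T)^{2K(\beta-1)-1}.$$
Apply Lemma 8 to a constant multiple of the sequence $x_i=\phi_{n-id}$, $0\le i\le n/(2d)$. We obtain
$$\|\nabla^j\phi_n\|_\Omega\lesssim\delta^j\quad(0\le j\le k),\qquad\delta=\eta W_T^{1/(2K)}+1/n.$$
By (1), $k!\,d^kJ$ is the $k$-th difference of $m^k\phi_m$ at $m=n$. The product rule yields
$$\|J\|_\Omega\lesssim\sum_{j=0}^kn^j\delta^j\lesssim1+(n\eta)^kW_T^{k/(2K)}.$$
Since $\Omega^{-s}(n\eta)^k=n^{-s/2}$, we conclude that
$$\mathsf B_{n,d}\lesssim n^{-s/2}\Big(1+\sum_{4\le T\le T_*}W_T^{k/(2K)}\Big), \tag{5}$$
where $T$ runs through a geometric progression of ratio two.

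If $\beta>1$, choose $K$ with $K(\beta-1)\ge1$. With $\gamma=k/(2K)<1$, the sum in (5) is at most a constant times
$$\sum_te^{-c\gamma t^2}\sum_{T\ge\tau_t/8}(\tau_t/T)^\gamma\lesssim1 .$$
If $\beta=1$, then $W_T\lesssim T$, so the sum is $O(n^{k/(4K)})$. As $K$ is arbitrary, it is $n^{o(1)}$. $\blacksquare$

*Proof of Corollary 1.* Since $q(\xi)\le\sigma\xi$, each condition persists when $\beta$ increases. Condition 1 is sufficient for all $\beta<2$, so Theorem 1 shows that safety persists too. This gives $s^*$. Cramér's condition implies Condition 1 for every $\beta$.

For a lattice law, $q(2\pi/\gamma)=0$, so Condition 1 fails. If $d(\theta-x_0)\notin\gamma\mathbb Z$, then $D(2\pi/\gamma)>0$ and Condition 2 fails as well. Otherwise $\phi^d$ and $q$ have period $2\pi/\gamma$, and
$$D(\xi)\lesssim\langle\gamma\xi/2\pi\rangle^2\lesssim q(\xi)^2\lesssim\xi^\beta q(\xi)^{2-\beta}.\qquad\blacksquare$$

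### B. Theorem 2

We build a law with rational atoms whose mean is very close to many of them.

**Construction.** Put $x_1=1/2$ and $\epsilon_0=1/10$. At stage $j\ge1$, let $Q$ be a common denominator of $x_1,\dots,x_j$ and of all points chosen at earlier stages. Take a sufficiently small rational $\epsilon=\epsilon_j\le\min\{\epsilon_{j-1}^2,Q^{-4}\}$, and put $x_{j+1}=x_j+\epsilon$. Let $M=\lceil C\ln(1/\epsilon)\rceil$ and $R=\lfloor c\ln(1/\epsilon)\rfloor$. For suitable absolute constants $C,c$, there is a rational vector $a\in[0,1]^M$ such that

- (i) $\big|M^{-1}\sum_le^{i\xi a_l}\big|<0.99$ for $1\le\xi\le\epsilon^{-2}$;
- (ii) $\operatorname{dist}(w\cdot a,\,Q^{-1}\mathbb Z)>4\epsilon$ for all nonzero $w\in\mathbb Z^M$ with $\|w\|_1\le2R$.

To see this, draw $a$ uniformly. The characteristic function of the uniform law has modulus below $0.96$ for $\xi\ge1$. Hoeffding's inequality on a grid of mesh $1/100$ therefore gives (i) with probability tending to one as $\epsilon\to0$, if $C$ is large. If $c$ is then small, there are at most $4^R\binom{M+2R}{2R}\le\epsilon^{-1/2}$ vectors $w$. Each violates (ii) with probability at most $8Q\epsilon\le8\epsilon^{3/4}$. Both conditions are open, so $a$ can be taken rational.

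Let $\pi_j=M^{-1}\sum_l\delta_{a_l}$ and $\theta=\lim x_j$, so that $\epsilon_j\le\theta-x_j\le2\epsilon_j$. Define
$$\mu=p_0\delta_0+p_1\delta_1+\sum_{j\ge1}\big(\epsilon_j^2\pi_j+\epsilon_j^4\delta_{x_{j+1}}\big),$$
where $p_0,p_1>0$ are chosen to give total mass one and mean $\theta$.

**Condition 2 holds.** Let $j\ge2$ and $\epsilon_{j-1}^{-2}\le\xi\le\epsilon_j^{-2}$. By (i), $q(\xi)\gtrsim\epsilon_j$. Write $\phi(\xi)=|\phi(\xi)|e^{i\alpha}$. The atom $x_j$ has mass at least $\epsilon_{j-1}^4$, so
$$|e^{i\xi(x_j-\theta)}-e^{i\alpha}|\le\epsilon_{j-1}^{-2}q(\xi)\le\xi q(\xi).$$
Hence $|1-\phi(\xi)|\le q(\xi)^2/2+\xi q(\xi)+2\xi\epsilon_j\lesssim\xi q(\xi)$. The law is nonlattice, so the same inequality holds on the bounded range $0<\xi\le\epsilon_1^{-2}$.

**The bias is large.** Take a large stage $j$ and $n=\lfloor R/(100\epsilon^2)\rfloor$, so that $\epsilon\asymp\sqrt{(\ln n)/n}$. By (ii), the set
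$$\Lambda=Q^{-1}\mathbb Z+\{w\cdot a: w\in\mathbb Z_{\ge0}^M,\ \|w\|_1\le R\}$$
is $4\epsilon$-separated. Put $G(x)=\min\{\epsilon,\operatorname{dist}(x+n\theta,\Lambda)\}$ and $S_m=\sum_{i\le m}(X_i-\theta)$.

By Markov's inequality, with probability at least $0.9$ the sample contains at most $R$ draws from the component $\pi_j$, and none from $\delta_{x_{j+1}}$ or from later stages. On this event $S_n+n\theta\in\Lambda$ and $S_{n-1}+n\theta\in\Lambda+(\theta-x_j)$. Thus $G(S_n)=0$ and $G(S_{n-1})=\epsilon$.

The function $f(x)=G(n(x-\theta))/n$ belongs to $\mathcal H^1$, and
$$\mathbb E\hat f_2-f(\theta)=\mathbb EG(S_n)-\mathbb EG(S_{n-1})+O(n^{-1/2})\le-0.8\,\epsilon+O(n^{-1/2}).\qquad\blacksquare$$

## Appendix A. The Fourier approach to bias analysis

Put
$$\phi_m(\omega)=\phi(\omega/m)^m,\qquad\nabla\phi_m=\phi_m-\phi_{m-d},\qquad J=\sum_{j=0}^kC_j\phi_{n_j}.$$
The bias for the function $e^{i\omega x}$ is $J(\omega)-1$. Testing with its real and imaginary parts gives
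$$\mathsf B_{n,d}\gtrsim\omega^{-s}|J(\omega)-1|,\qquad\omega\ge1. \tag{6}$$

For upper bounds we use the standard Littlewood–Paley decomposition. Each $f\in\mathcal H^s$ is a sum $\sum_\Omega f_\Omega$ over $\Omega=1,2,4,\dots$, with $\|f_\Omega\|_\infty\lesssim\Omega^{-s}$. The spectrum of $f_1$ lies in $[-2,2]$, and that of every other $f_\Omega$ lies in $\Omega/2\le|\omega|\le2\Omega$.

Choose smooth even cutoffs $\psi_\Omega$ equal to one near these sets. We take $\psi_1$ supported in $[-4,4]$, and the others to be dilates of one function, supported in $\Omega/4\le|\omega|\le4\Omega$.

If $M$ is the Fourier transform of a finite signed measure, let $\|M\|_\Omega$ be the $L^1$ norm of the inverse transform of $\psi_\Omega M$. Then $\|M\|_\Omega\lesssim1$ for probability measures, and
$$\mathsf B_{n,d}\lesssim\sum_\Omega\Omega^{-s}\|J-1\|_\Omega. \tag{7}$$
Cauchy–Schwarz with the weight $1+L^2x^2$, followed by Plancherel's theorem, gives the Carlson–Beurling inequality
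$$\|M\|_\Omega^2\lesssim\frac1L\int_{\operatorname{supp}\psi_\Omega}\big(|M|^2+L^2|M'|^2\big)\,d\omega,\qquad0<L\le\Omega. \tag{8}$$

## Appendix B. Auxiliary lemmas

**Lemma 5 (Low frequencies).** With constants depending only on $r,s$, we have $|J(\omega)|\lesssim e^{-\sigma^2\omega^2/(3n)}$ for $|\omega|\le16n$, and
$$\mathsf B_{n,d}\lesssim n^{-s/2}+\sum_{\Omega\ge4n}\Omega^{-s}\|J\|_\Omega .$$

**Lemma 6 (Expansion at a resonance).** Fix $U\ge1$ and let $m$ be large. Suppose that $\xi\ge1$ and $\phi(\xi)=|\phi(\xi)|e^{i\alpha}$ with $|\phi(\xi)|\ge1/2$. Let $\vartheta\in[-\pi,\pi]$ equal $d\alpha$ modulo $2\pi$, and put
$$q=q(\xi),\qquad h=d\xi/\sqrt m,\qquad\rho=|\vartheta|+h.$$
There is a function $\Phi(u,y)$, analytic on the complex polydisc $|u|\le U$, $|y|\le U/\rho$, such that
$$\phi_{m-jd}(m\xi+\sqrt m\,u)=e^{im\alpha}\Phi(u,j)\quad\text{for integers }0\le j\le U/\rho. \tag{9}$$
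For a number $\lambda_1=O(q)$ it satisfies
$$\ln\Phi=-i\vartheta y+m\ln|\phi(\xi)|+\sqrt m\,\lambda_1(u+hy)-\frac{\sigma^2}2(u+hy)^2+O\Big(\frac{1+mq^2}{\sqrt m}\Big). \tag{10}$$
In particular $|\Phi|\lesssim e^{-mq^2/4}$. The constants and the threshold for $m$ depend only on $U$.

**Lemma 7 (High frequencies).** Let $\Omega=nT\ge4n$ and $n/2\le m\le n$. Suppose either that $K=0$, or that $K\ge1$ and $d$ are fixed and $T\le\sqrt n$. Let $E_t=\{\xi\in[1,8T]:q(\xi)\le t/\sqrt n\}$ and $D_t=\sup_{E_t}D$, with $\sup\emptyset=0$. Then
$$\|\nabla^K\phi_m\|_\Omega^2\lesssim_K\sum_{t:\,\tau_t\le8T}e^{-ct^2}\,\frac T{\tau_t}\Big(D_t+\frac T{\sqrt n}\Big)^{2K}.$$

The last lemma is a discrete form of the classical Landau–Kolmogorov inequality.

**Lemma 8.** Let $x_0,\dots,x_N$ lie in a seminormed space, where $N\ge K$, and let $\Delta x_i=x_{i+1}-x_i$. Suppose that $\|x_i\|\le1$ and $\|\Delta^Kx_i\|\le\delta^K$ whenever defined, where $\delta\ge1/N$. Then $\|\Delta^jx_0\|\lesssim_K\delta^j$ for $j<K$.

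## Appendix C. Proofs of the main lemmas

### A. Proof of Lemma 1

By Lemma 5, $|J(A\sqrt n)|\le1/2$ for a large constant $A$, so (6) gives the lower bound. Next,
$$\|J\|_\Omega\lesssim(n/d)^k\max_j\|\phi_{n_j}\|_\Omega\lesssim(n/d)^k,$$
and Lemma 5 gives the upper bound that is independent of $\mu$.

For the other upper bound, put $\gamma=\min\{s,1\}/2$. Since $\|\phi_m\|_\Omega\lesssim1$, Lemma 7 with $K=0$ gives
$$\|\phi_m\|_\Omega\lesssim\|\phi_m\|_\Omega^{2\gamma}\lesssim\sum_{t:\,\tau_t\le8T}e^{-c\gamma t^2}(T/\tau_t)^\gamma .$$
Multiply by $(nT)^{-s}$ and sum over $T$. As $\gamma<s$, each geometric series is bounded by a constant times $(n\tau_t)^{-s}$. $\blacksquare$

### B. Proof of Lemma 2

Use Lemma 6 with $m=n$. We have $D(\xi)\le|\vartheta|+dq^2/2\lesssim\rho$ and $nh/d=\xi\sqrt n$. It therefore suffices to prove
$$\mathsf B_{n,d}\gtrsim(n\xi)^{-s}(n\rho/d)^k. \tag{11}$$

Suppose that the ratio of the two sides tends to zero along a sequence of admissible $(\mu,n,d,\xi)$, with $n\to\infty$ and $\sigma$ bounded below. Passing to a subsequence, we may assume
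$$\sigma\to\sigma_0>0,\quad\rho\to\rho_0,\quad\vartheta/\rho\to a,\quad h/\rho\to b,\quad n\ln|\phi(\xi)|\to c_0,\quad\sqrt n\,\lambda_1\to c_1 .$$
All these limits are finite, and $|a|+b=1$. Put $g(u)=\exp(c_0+c_1u-\sigma_0^2u^2/2)$. Since $d/(n\rho)\le n^{-1/2}$, (10) shows that
$$H_n(u,w):=\Big(1-\frac{dw}{n\rho}\Big)^k\Phi(u,w/\rho)\longrightarrow e^{-iaw}g(u+bw)$$
locally uniformly on $\mathbb C^2$. The derivatives converge as well.

By (1), (9) and the integral formula for a $k$-th difference,
$$|J(n\xi+\sqrt n\,u)|=\frac{(n\rho/d)^k}{k!}\,\Big|\int_{[0,1]^k}\partial_w^kH_n\big(u,\rho(x_1+\dots+x_k)\big)\,dx\Big| .$$
Write $g(u)=\int\hat g(v)e^{iuv}dv$, where $\hat g$ is a Gaussian with no zeros. For real $u$, the last integral converges to
$$I(u)=\int\hat g(v)e^{iuv}\Big[i(bv-a)\int_0^1e^{i\rho_0(bv-a)x}dx\Big]^kdv .$$

The bracket is not identically zero. This is clear if $b>0$. If $b=0$, then $|a|=1$ and $\rho_0\le\pi$, so the bracket is a nonzero constant. By Fourier uniqueness, $I(u)\ne0$ for some real $u$.

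For this $u$ we have $|J(n\xi+\sqrt n\,u)|\gtrsim(n\rho/d)^k\ge n^{k/2}$. Now (6) gives (11) along the subsequence, a contradiction. $\blacksquare$

### C. Proof of Lemma 3

If two sample sizes meet different resonances, the difference of those resonances is a much smaller one. We descend until this can no longer happen.

Choose $B>0$ with $2^ke^{-B^2/4}\le1/2$ and an integer $L>\delta^{-2}$. Define
$$t_0=1,\qquad t_{l+1}=3t_l+B,\qquad t^*=t_L,\qquad\xi_l=\tau(t_l/\sqrt n).$$
There is $l<L$ with
$$\xi_{l+1}>(2kd/n)\,\xi_l, \tag{12}$$
since otherwise $1\le\xi_L\le(2kn^{-\delta})^Ln^{1/\delta}\to0$. Put $\xi=\xi_l$ and $A=2t^*/\sigma$. If $d\xi\le A\sqrt n$, Lemma 2 proves the claim.

Suppose that $d\xi>A\sqrt n$, and take $\omega=n\xi$. For $1\le j\le k$ we have $\omega/n_j=\xi+\eta_j$ with $\eta_j=jd\xi/n_j$. By (12),
$$A/\sqrt n<\eta_j<\xi_{l+1}.$$
Hence $q(\eta_j)>t_{l+1}/\sqrt n$. This follows from the definition of $\xi_{l+1}$ if $\eta_j\ge1$, and from (4) if $\eta_j<1$.

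By subadditivity, $q(\xi+\eta_j)\ge(2t_l+B)/\sqrt n$. Since $n_j\ge n/2$,
$$|\phi_{n_j}(\omega)|\le e^{-t_l^2-B^2/4}\quad(1\le j\le k),\qquad|\phi_n(\omega)|\ge\Big(1-\frac{t_l^2}{2n}\Big)^n\ge e^{-t_l^2}.$$
As $\sum_{j\ge1}|C_j|\le2^kC_0$, we get $|J(\omega)|\ge\frac12e^{-t_l^2}C_0\gtrsim(n/d)^k$. This tends to infinity, and (6) completes the proof. $\blacksquare$

## Appendix D. Proofs of the auxiliary lemmas

### A. Proof of Lemma 5

First let $\Omega^2\le n$. By (3), the function $F(h)=\exp(\ell(\omega h)/h)$, with $F(0)=1$, is analytic and bounded by an absolute constant for complex $|\omega|\le5\Omega$ and $|h|\le4/\Omega^2$.

By (1), $J(\omega)$ is the value at zero of the polynomial interpolating $F$ at the $r$ nodes $1/n_j\le2/n$. The interpolation remainder formula and Cauchy's estimate give
$$|J(\omega)-1|\le(2/n)^r\max_{[0,2/n]}|F^{(r)}|\lesssim(\Omega^2/n)^r .$$
Cauchy's estimate in $\omega$ gives the same bound for $\Omega|J'(\omega)|$ on $|\omega|\le4\Omega$. By (8) with $L=\Omega$, we get $\|J-1\|_\Omega\lesssim(\Omega^2/n)^r$.

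Next let $\omega_0$ be real with $0<|\omega_0|\le16n$. By (1), $k!\,J(\omega)$ is an average of
$$\partial_z^k\big[z^ke^{z\ell(\omega/z)}\big]$$
over $z\in[n/2,n]$. Take complex $z$ within $n/100$ of this interval and complex $\omega$ within $|\omega_0|/100$ of $\omega_0$. Then $|\omega/z|\le64$ and $|\arg(\omega^2/z)|\le0.05$, so (3) gives
$$\operatorname{Re}\,z\ell(\omega/z)\le-\sigma^2\omega_0^2/(3n).$$
Cauchy's estimates yield $|J(\omega_0)|+|\omega_0J'(\omega_0)|\lesssim e^{-\sigma^2\omega_0^2/(3n)}$. By (8), $\|J-1\|_\Omega\lesssim1$ for $\sqrt n<\Omega<4n$.

Insert both bounds in (7) and use $0<s<2r$. $\blacksquare$

### B. Proof of Lemma 6

By (3), the first three derivatives of $\phi$ are bounded by absolute constants on $|\operatorname{Im}\zeta|\le1$. Thus $\lambda(\eta)=\ln(e^{-i\alpha}\phi(\xi+\eta))$ is analytic on a disc of absolute radius. For $j=1,2$, Cauchy–Schwarz gives
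$$e^{-i\alpha}\phi^{(j)}(\xi)-\phi^{(j)}(0)=\mathbb E\big[(iX)^j(e^{i\xi X-i\alpha}-1)\big]=O(q).$$
Consequently
$$\lambda(\eta)=\ln|\phi(\xi)|+\lambda_1\eta-\tfrac12\sigma^2\eta^2+O(q|\eta|^2+|\eta|^3),\qquad\lambda_1=O(q).$$

Put $z=m-dy$ and
$$\Phi(u,y)=e^{-i\vartheta y}\exp\big\{z\,\lambda\big(\sqrt m\,(u+hy)/z\big)\big\}.$$
On the polydisc, $|z-m|\le U\sqrt m$, $|u+hy|\le2U$ and $|\vartheta y|\le U$, so $\Phi$ is well defined. The identity
$$(m\xi+\sqrt m\,u)/z=\xi+\sqrt m\,(u+hy)/z$$
gives (9).

Substituting the expansion of $\lambda$ gives (10), because the error is $O(\sqrt m\,q^2+q+m^{-1/2})$ and $2q\le\sqrt m\,q^2+m^{-1/2}$. The bound on $|\Phi|$ follows from $m\ln|\phi(\xi)|\le-mq^2/2$. $\blacksquare$

### C. Proof of Lemma 7

We first show that for $1\le\xi\le8T$ and complex $|u|\le1$,
$$|\nabla^K\phi_m(m\xi+\sqrt m\,u)|\lesssim e^{-cnq(\xi)^2}\big(D(\xi)+T/\sqrt n\big)^K. \tag{13}$$

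If $|\phi(\xi)|<1/2$, every term of the difference evaluates $\phi$ within $O(n^{-1/2})$ of $\xi$. The left side is then $O((3/4)^{n/4})$, which proves (13).

Let $|\phi(\xi)|\ge1/2$. For $K=0$, use Lemma 6 at $y=0$. For $K\ge1$ we have $\rho\le\pi+12d$, and we take $U=K(\pi+12d)+1$. Cauchy's estimate on discs of radius $1/\rho$ gives
$$|\partial_y^K\Phi(u,y)|\lesssim\rho^Ke^{-mq^2/4},\qquad0\le y\le K.$$
By (9), this bounds the $K$-th difference. Finally, $D(\xi)=|1-|\phi(\xi)|^de^{i\vartheta}|\ge|\vartheta|/\pi$, so $\rho\lesssim D(\xi)+T/\sqrt n$. This proves (13).

By Cauchy's estimate in $u$, the right side of (13) also bounds $\sqrt n\,|(\nabla^K\phi_m)'(m\xi)|$. Apply (8) with $L=\sqrt n$ and substitute $\omega=m\xi$. Negative frequencies contribute equally, so
$$\|\nabla^K\phi_m\|_\Omega^2\lesssim\sqrt n\int_1^{8T}e^{-cnq(\xi)^2}\Big(D(\xi)+\frac T{\sqrt n}\Big)^{2K}d\xi\lesssim\sum_te^{-c't^2}\sqrt n\,|E_t|\Big(D_t+\frac T{\sqrt n}\Big)^{2K}.$$

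It remains to bound the Lebesgue measure $|E_t|$. We use the additive structure of level sets of $q$, an idea due to Halász [12]. The set $E_t$ is empty unless $\tau_t\le8T$. If two of its points are at distance $x<\tau_t$, then $q(x)\le2t/\sqrt n$. This forces $x<1$, and then $x\le4t/(\sigma\sqrt n)$ by (4).

Covering $[1,8T]$ by $O(T/\tau_t)$ half-open intervals of length $\tau_t$ gives $\sqrt n\,|E_t|\lesssim tT/\tau_t$. The factor $t$ is absorbed in the exponential. $\blacksquare$

### D. Proof of Lemma 8

Put $L=\lfloor1/(K\delta)\rfloor$. If $L=0$, the triangle inequality suffices. Otherwise let $P$ be the vector-valued polynomial of degree less than $K$ with $P(i)=x_i$ for $0\le i<K$. Summing the $K$-th differences $K$ times gives
$$\|x_i-P(i)\|\le\binom iK\delta^K\le1,\qquad0\le i\le KL.$$
Hence $\|P\|\le2$ at the nodes $0,L,\dots,(K-1)L$. Lagrange's formula at these nodes gives $\|P^{(j)}\|\lesssim_KL^{-j}\lesssim_K\delta^j$ on $[0,KL]$. Since $\Delta^jx_0=\Delta^jP(0)$ for $j<K$, the lemma follows. $\blacksquare$
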